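# A Sharp Convergence Rate for the Surrogate-Based Support Vector Machine Method, Uniform in the Number of Training Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—The surrogate-based method (SBM) of Teng, Liu, Xie, Lu and Kang trains a support vector machine (SVM) by a parallel multiplicative update. Its authors prove convergence on each fixed training set, without a rate. We determine the worst-case rate of the unmodified method. For bounded data and fixed regularization, the objective error after $t$ iterations is $O(\log^2t/t^2)$, and every normalized multiplier is within $O(\log t/t)$ of its optimal value. The constants do not depend on the number of points, the dimension, or the distance of any point from the margin. A three-point family shows that both bounds are sharp, including the logarithms. The results also cover the update of Sha, Saul and Lee, and arbitrary data distributions in place of finite samples. The bounds contain a start-up term that depends on a normalized regularization parameter, and we show that this dependence cannot be polynomial.

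**Keywords**—surrogate; multiplicative update; support vector machine; Kuhn–Tucker (KT) conditions; worst-case rate

## I. INTRODUCTION

Multiplicative updates for SVMs need no step size, preserve feasibility, and treat all points in parallel. Their value on large problems depends on whether the number of iterations grows with the training set. This paper answers that question for SBM.

A prime denotes transposition, $\mathbf 1$ is the vector of ones, $I$ is the identity, and $b_+=\max(b,0)$. Given points $x_1,\dots,x_M\in\mathbb R^N$ with labels $d_j=\pm1$, let $B$ have columns $d_j(x_j',1)'$, and put $G=B'B$. The model of Mangasarian and Musicant [2] minimizes $\frac12|w|^2+\frac\beta2\sum_j(1-(B'w)_j)_+^2$. Its dual, with $w=Bu$, is

$$\min_{u\ge0}\ F(u)=\tfrac12u'(I/\beta+G)u-\mathbf 1'u. \tag{1}$$

Choose nonnegative matrices with $B=B^+-B^-$, and set

$$G^+=2\big((B^+)'B^++(B^-)'B^-\big),\qquad G^-=(B^++B^-)'(B^++B^-). \tag{2}$$

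Then $G=G^+-G^-$, and SBM is the iteration

$$u_j^{t+1}=u_j^t\,\frac{1+(G^-u^t)_j}{u_j^t/\beta+(G^+u^t)_j}. \tag{3}$$

This is the minimizer of the surrogate in [1, Eqs. (20)–(21)]. The closed forms printed after those equations contain slips, which (3) corrects.

Teng et al. [1] prove that (3) converges to the solution from every positive start. Their proof counts the possible supports of accumulation points, so it gives no rate and needs $M<\infty$. Closely related updates appear in [3]–[6]. Sha, Saul and Lee [3] show that the coefficients of non-support vectors eventually decay geometrically, at a rate that deteriorates as a point approaches the margin. For scaled gradient methods on quadratic programs, [7], [8] give sublinear rates with problem-dependent constants. Chen and So [9] prove convergence of entropic mirror descent, with a linear rate under conditions that include strict complementarity. For nonnegative data, a fixed relative entropy can serve as a global Lyapunov function [10], and Zhao [11] obtains a nonasymptotic $O(1/t)$ rate in this way for emission tomography. That argument does not apply globally to (3), because the effective step size of each coordinate varies with the iterate.

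Our main result implies the following. Use the customary scaling $\beta=1/(\lambda M)$, where $\lambda$ is the regularization weight relative to the average loss. Suppose $|x_j|\le R$, let $B^\pm$ be the positive and negative parts of $B$, and start at $u^0=\beta\mathbf 1$. Then, for all $M$, $N$ and $t\ge2$,

$$\frac{F(u^t)-F(u^*)}{|F(u^*)|}\le C(R,\lambda)\frac{\log^2t}{t^2},\qquad \max_j\frac{|u_j^t-u_j^*|}{\beta}\le C(R,\lambda)\frac{\log t}{t}. \tag{4}$$

Neither dependence on $t$ can be improved. To our knowledge, no bound uniform over training sets was previously available for (3) or for the update of [3]. Such bounds are known for other algorithms, including cutting planes [12] and projected gradient descent, which converges linearly on (1) with a suitable step size. Our subject is the multiplicative iteration itself.

The surrogates below come from [1], [3], and the use of a weighted entropy follows [10]. The proof of Theorem 1 uses a running sum of the iterates, as Berthier [13] does for mirror flows. Its energy estimate is modeled on the classical one for convex gradient flows [14]. The main new steps are a uniform global estimate (Lemma 3), the pointwise control of the varying step sizes (Lemma 5), and the lower bounds.

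## II. METHODOLOGY

### A. Normalized Problem

Let $(X,\mu)$ be a probability space. Integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|_\infty$ is the supremum over $X$. Let $K^+$ and $K^-$ be bounded, measurable, symmetric, nonnegative kernels, identified with their integral operators. Suppose that $K=K^+-K^-$ is positive semidefinite. With $Q=I+K$, consider

$$\min_{y\ge0}\ J(y)=\tfrac12\langle y,Qy\rangle-\int y. \tag{5}$$

Problem (1) is the case where $\mu$ is uniform on $\{1,\dots,M\}$ and

$$y=u/\beta,\qquad K^\pm(i,j)=\beta M\,G^\pm_{ij},\qquad J(y)=F(u)/(\beta M). \tag{6}$$

The operator $K^\pm$ then acts as the matrix $\beta G^\pm$. A general $\mu$ describes training on a whole population.

For a given $y$, write

$$p=K^+y,\qquad n=K^-y,\qquad m=1-Ky=1+n-p,\qquad g=y-m.$$

Thus $g$ is the gradient of $J$. These functions inherit any superscript of $y$.

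### B. Surrogate

We treat two surrogates, indexed by $q\in\{1,2\}$. For $q=1$ we also require $K^-$ to be positive semidefinite, as it is in (2). Put $\chi_1(r)=r$, $\chi_2(r)=\log r$, and

$$\phi(r)=\tfrac12(y+p)r^2-r-n\chi_q(r).$$

If the positive functions $y$ and $r$ are bounded above and away from zero, then

$$J(ry)-J(y)\le\int y\,[\phi(r)-\phi(1)]. \tag{7}$$

For the $K^+$ term, this follows from $2r(x)r(\tilde x)\le r(x)^2+r(\tilde x)^2$. For the $K^-$ term, use convexity of its quadratic form when $q=1$, and $r(x)r(\tilde x)\ge1+\log r(x)+\log r(\tilde x)$ when $q=2$.

### C. Update Rule

Minimizing $\phi$ at each point gives $y^{t+1}=\rho^ty^t$, where $\rho^t$ is the positive root of

$$(y^t+p^t)\rho=1+n^t\rho^{1-q}. \tag{8}$$

For $q=1$ this is SBM. For $q=2$ it is the update of [3], [4]. With $s^t=\log(y^t/y^{t+1})$, equation (8) becomes

$$g^t=(e^{s^t}-1)+n^t(e^{qs^t}-1). \tag{9}$$

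Everything below holds for both values of $q$.

## III. CONVERGENCE

By strong convexity, (5) has a unique minimizer $y^*$. It satisfies $y^*=(m^*)_+$ almost everywhere, and we choose the representative for which this holds everywhere. The KT conditions are then

$$y^*\ge0,\qquad g^*\ge0,\qquad y^*g^*=0.$$

Put $z^t=y^t-y^*$ and $\Delta_t=J(y^t)-J(y^*)$. We have

$$\Delta_t=\langle g^*,y^t\rangle+\tfrac12\langle z^t,Qz^t\rangle\ge\tfrac12\|z^t\|^2. \tag{10}$$

**Assumption 1:** For some $\kappa\ge2$, we have $0\le K^\pm\le\kappa$ and $1/\kappa\le y^0\le\kappa$ everywhere.

Every finite problem with a positive start satisfies this for some $\kappa$. In the setting of (4), one can take $\kappa=\max\{2,\,2(R^2+1)/\lambda\}$. The assumption gives

$$\|Kh\|_\infty,\ \|K^\pm h\|_\infty\le\kappa\|h\|. \tag{11}$$

We write $U\lesssim V$ if $U\le\kappa^cV$ for an absolute constant $c$. For functions, this is meant at every point. The letter $C$ denotes a positive constant with $C\lesssim1$, which may change between occurrences.

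Lemmas 1–4 bring the iterates close to $y^*$ in a time depending only on $\kappa$. Lemma 5 describes the iteration from then on.

**Lemma 1:** The following hold for all $t$.

(a) At every point, $y^{t+1}$ lies between $y^t$ and $m^t$.

(b) The quantities $y^t,p^t,n^t,|m^t|,e^{s^t},\Delta_t,y^*,n^*,|m^*|$ are all $\lesssim1$, and $\log(1/y^t)\lesssim t+1$.

(c) The functions $g^t$ and $s^t$ have the same sign, and
$$(1+n^t)|e^{s^t}-1|\le|g^t|\lesssim|e^{s^t}-1|\lesssim|s^t|.$$

(d) $\int(y^t+y^{t+1})(g^t)^2\lesssim\Delta_t-\Delta_{t+1}$.

*Proof:* By (8), $\rho y=1+n\rho^{1-q}-p\rho$. This is at most $m$ if $\rho\ge1$ and at least $m$ if $\rho\le1$, which proves (a). Equation (8) also gives $e^s=1/\rho\le y+p$. By induction, each iterate is bounded above and away from zero, so (7) applies.

Since $\phi''\ge y+p\ge1/\rho$ and $\phi'(\rho)=0$, we have $\phi(1)-\phi(\rho)\ge(\rho-1)^2/(2\rho)$. Hence

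$$\Delta_t-\Delta_{t+1}\ge\tfrac12\int y^{t+1}(e^{s^t}-1)^2. \tag{12}$$

Now $J(y^0)\lesssim1$ and $J(y)\ge\frac12\|y\|^2-\|y\|$, so $\Delta_t$, $\|y^t\|$ and $\|y^*\|$ are $\lesssim1$. Then (11) bounds $p,n,m$, and (a) bounds $y^t$. The inequality $e^s\le y+p$ gives the rest of (b).

Part (c) follows from (9) and (b). Part (d) follows from (12), (c) and $y^t=e^{s^t}y^{t+1}\lesssim y^{t+1}$. ∎

**Lemma 2:** There is $C_1\lesssim1$ with the following property. Let $x\in X$, $b\in\mathbb R$, $0<\delta\le1$ and $D\ge0$. Suppose that $|m^t(x)-b|\le\delta$ for $T\le t<T'$, that $b_+\le e^Dy^T(x)$, and that

$$T'-T\ge C_1\,\frac{D+\log(2/\delta)}{\delta}.$$

Then $|y^{T'}(x)-b_+|\le2\delta$.

*Proof:* All functions are evaluated at $x$. By positivity and Lemma 1(a), $y^{t+1}$ lies between $y^t$ and $(m^t)_+$. The iterates therefore can neither leave nor jump over the interval $[b_+-2\delta,b_++2\delta]$. If the conclusion fails, they remain on one side of it for $T\le t\le T'$.

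If they remain above it, then $g^t\ge\delta$ for $T\le t<T'$. Lemma 1 gives
$$(T'-T)\delta\lesssim\log(y^T/y^{T'})\lesssim\log(2/\delta).$$
If they remain below it, then $b>0$ and $g^t\le-\delta$, so
$$(T'-T)\delta\lesssim\log(y^{T'}/y^T)\le D.$$
A sufficiently large $C_1$ excludes both cases. ∎

The next lemma replaces the counting of supports. It says that $m^t$ cannot move without a definite decrease of the objective, however slowly it moves. Put $\nu=\lceil(32\kappa)^2\rceil$.

**Lemma 3:** If $T<T'$, $0<\delta\le1$ and $\|m^{T'}-m^T\|_\infty>\delta$, then

$$\Delta_T-\Delta_{T'}\gtrsim\delta^4(16\kappa)^{-4\nu}.$$

*Proof:* Put $\eta=\Delta_T-\Delta_{T'}$ and $\gamma=(-g^T)_+$. For $r_i=\delta(16\kappa)^{-i}$ with $0\le i<\nu$, the sets
$$\{r_i/(4\kappa)<\gamma\le4r_i\}$$
are disjoint. Choose $r=r_i$ whose set has measure at most $(32\kappa)^{-2}$.

Let $\tau\in(T,T']$ be the first time with $\|m^\tau-m^T\|_\infty>r$, and put $h=y^\tau-y^T$. By (11), $r\le\kappa\|h\|$. Descent gives
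$$0\ge J(y^\tau)-J(y^T)\ge\langle g^T,h\rangle+\tfrac12\|h\|^2.$$
Since $-h\le y^T$, it follows that

$$\tfrac12\|h\|^2\le\int|g^T|y^T+\int\gamma h_+. \tag{13}$$

The first integral is $\lesssim\sqrt\eta$, by Lemma 1(d) and the Cauchy–Schwarz inequality. We split the second into three parts.

The set $\{\gamma\le r/(4\kappa)\}$ contributes at most $r\|h\|/(4\kappa)\le\|h\|^2/4$. The chosen set contributes at most $4r\|h\|/(32\kappa)\le\|h\|^2/8$.

Now fix a point where $\gamma>4r$. If $T\le t<\tau$ and $y^t\le y^T+r$, then $g^t\le g^T+2r\le-2r$. By Lemma 1(c),

$$0\le y^{t+1}-y^t\le y^{t+1}|g^t|\le y^{t+1}(g^t)^2/(2r).$$

Sum this until the iterate first exceeds $y^T+r$ or the time reaches $\tau$. This gives

$$\min(h_+,r)\le\frac1{2r}\sum_{t=T}^{\tau-1}y^{t+1}(g^t)^2.$$

Since $\gamma,h_+\lesssim1$ and $r\le1$, we have $\gamma h_+\lesssim r^{-1}\min(h_+,r)$. By Lemma 1(d), the third part is $\lesssim\eta/r^2$.

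Thus (13) yields $r^2\lesssim\|h\|^2\lesssim\sqrt\eta+\eta/r^2$, and so $\eta\gtrsim r^4$. ∎

**Lemma 4:** For $0<\varepsilon\le1$ there is an integer $t(\varepsilon)\ge1$, depending only on $\kappa$ and $\varepsilon$, such that $\|z^t\|_\infty\le\varepsilon$ for all $t\ge t(\varepsilon)$ and

$$\log t(\varepsilon)\lesssim\varepsilon^{-9}(16\kappa)^{4\nu}.$$

*Proof:* Let $0<\delta\le1$, and let $\eta$ be half the lower bound in Lemma 3. By Lemma 1(b), for $T\ge1$ and $b=m^T(x)$ one may take $D\lesssim T$ in Lemma 2. Hence there is an integer $2\le P\lesssim\delta^{-2}$ for which every window $[T,PT]$ meets the length condition of that lemma.

Among the first $\lfloor\Delta_0/\eta\rfloor+1$ windows $[P^k,P^{k+1}]$, one has objective decrease at most $\eta$. Call it $[T,T']$. Lemma 3 gives $\|m^t-m^T\|_\infty\le\delta$ throughout it. Lemma 2 then gives
$$\|y^{T'}-(m^{T'})_+\|_\infty\le3\delta.$$

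The function $\xi\mapsto g(\xi-y)+\frac12(\xi-y)^2$ is minimized over $\xi\ge0$ at $\xi=m_+$. At time $T'$, therefore,

$$-\Delta_{T'}\ge\int\big[g(y^*-y)+\tfrac12(y^*-y)^2\big]\ge\int g\,(m_+-y)\ge-C\delta.$$

By descent, (10) and (11), we get $\|m^t-m^*\|_\infty\lesssim\sqrt\delta$ for all $t\ge T'$. Choose $\delta\gtrsim\varepsilon^2$ so that this norm is at most $\varepsilon/2$.

Lemma 2 with $b=m^*(x)$ now gives $\|z^t\|_\infty\le\varepsilon$ for $t\ge CT'/\varepsilon^2$. Finally, $\log T'\lesssim\eta^{-1}\log P$, which gives the stated bound. ∎

Define

$$a=1+qn^*,\qquad V^t=a\big[y^*\log(y^*/y^t)-y^*+y^t\big]\ge0,$$

with $0\log0=0$. Note that $1\le a\lesssim1$.

**Lemma 5:** There are an absolute constant $c$ and an integer $1\le t_0\le\exp\exp(c\kappa^2\log\kappa)$, depending only on $\kappa$, such that for $t\ge t_0$

$$as^t=Qz^t+\alpha^tg^*+f^t,\qquad \alpha^t\ge0,\qquad \sup_x\sum_{r\ge t_0}|f^r(x)|\lesssim t_0. \tag{14}$$

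Moreover,

$$\sum_{r\ge t}\Delta_r\lesssim\int V^t+\Delta_t\quad(t\ge t_0),\qquad \sum_{r\ge t_0}\Delta_r\lesssim t_0. \tag{15}$$

*Proof:* Take $t_0=t(\varepsilon)$, where $1/\varepsilon$ is a sufficiently large absolute power of $\kappa$. The constants below do not depend on $\varepsilon$. Let $t\ge t_0$, and omit the superscript $t$.

*Decomposition.* Put $\zeta=|z|+\|z\|\le2\varepsilon$. Then $|Qz|+|n-n^*|\lesssim\zeta$. In particular $g=g^*+Qz\ge-\frac12$, so $e^s\ge\frac12$ by Lemma 1(c). By (9),

$$g=\omega s,\qquad \omega=\int_0^1\big(e^{\theta s}+qn\,e^{q\theta s}\big)\,d\theta.$$

Hence $\frac12\le\omega\lesssim1$, $|s|\le2|g|$, and
$$|\omega-a|\lesssim|s|+|n-n^*|\lesssim g^*+\zeta.$$

We may therefore write $(a/\omega-1)Qz=\vartheta\,(g^*+\zeta)$ with $|\vartheta|\lesssim\zeta$. The identity in (14) holds with $\alpha=a/\omega+\vartheta$ and $f=\vartheta\zeta$. For small $\varepsilon$,

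$$\alpha\gtrsim1,\qquad |f|\lesssim z^2+\|z\|^2. \tag{16}$$

*Integrated estimate.* Directly from the definition,
$$V^{t+1}-V^t=-asz+ay(e^{-s}-1+s).$$
Since $e^{-s}\le2$, we have $e^{-s}-1+s\le s^2\le4g^2$. Also $g^*z=g^*y$. For small $\varepsilon$, (16) gives $|fz|\le\frac14(z^2+\|z\|^2)$. Thus

$$V^{t+1}-V^t\le-z\,Qz-\alpha g^*y+\tfrac14(z^2+\|z\|^2)+Cyg^2. \tag{17}$$

Integrating, and using (10), (16) and Lemma 1(d), gives
$$\int(V^{t+1}-V^t)\le-\Delta_t/C+C(\Delta_t-\Delta_{t+1}).$$
Summation proves (15), because $V^{t_0}\lesssim t_0$ by Lemma 1(b). In particular, $\sum_{t\ge t_0}\|z^t\|^2\lesssim t_0$.

*Pointwise estimate.* Fix a point. Put $h=y^{t+1}-y^t$ and $\Phi(\xi)=\frac12\xi^2-m^*\xi$. By Lemma 1(a) and (11),

$$\Phi(y^{t+1})-\Phi(y^t)=\tfrac12hg+\tfrac12h(y^{t+1}-m)+h(m-m^*)\le-\tfrac12|hg|+\kappa|h|\,\|z\|.$$

Since $|h|=y^{t+1}|e^s-1|$, Lemma 1 gives $h^2\lesssim|hg|$ and $yg^2\lesssim|hg|$. The right side above is therefore at most $-\frac14|hg|+C\|z\|^2$. As $|\Phi(y^t)|\lesssim1$, summation gives
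$$\sum_{t\ge t_0}y^t(g^t)^2\lesssim t_0.$$

By (11), $-z\,Qz\le-\frac34z^2+\kappa^2\|z\|^2$. So (17) implies
$$V^{t+1}-V^t\le-\tfrac12z^2+C\|z\|^2+Cyg^2.$$
Hence $\sum_{t\ge t_0}(z^t)^2\lesssim t_0$ at every point. Together with (16), this proves the last assertion of (14). ∎

We can now prove the main result.

**Theorem 1:** There is an absolute constant $c$ such that, under Assumption 1 and with $T_\kappa=\exp\exp(c\kappa^2\log\kappa)$,

$$J(y^t)-J(y^*)\le\kappa^c\Big(\frac{T_\kappa+\log t}{t}\Big)^2,\qquad \|y^t-y^*\|_\infty\le\kappa^c\,\frac{T_\kappa+\log t}{t} \tag{18}$$

for every $t\ge1$.

*Proof:* We prove the bounds at time $T$, with $L=t_0+\log T$ in the numerators. For $T<4t_0$ they follow from Lemma 1(b), so assume $T\ge4t_0$. For $t_0\le t\le T$, define

$$\hat y=y^*+\frac1T,\qquad \ell^t=a\log\frac{y^t}{\hat y},\qquad Z^t=\sum_{r=t_0}^{t-1}z^r,\qquad \Gamma^t=g^*\sum_{r=t_0}^{t-1}\alpha^r.$$

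Then $|\ell^{t_0}|\lesssim L$. The function $\Gamma^t$ is nonnegative and vanishes where $y^*>0$. Summing (14) gives

$$\ell^t=\ell^{t_0}-QZ^t-\Gamma^t-\sum_{r=t_0}^{t-1}f^r. \tag{19}$$

*Step 1: a pointwise bound on $Z^t$.* Let $\Omega=\max_{t_0\le t\le T}\|Z^t\|$. By (11), (14) and (19), there is a number $U\lesssim L+\Omega$ with

$$|Z^t+\ell^t+\Gamma^t|\le U\qquad(t_0\le t\le T). \tag{20}$$

At a point where $Z^t>U$, we have $\ell^t<0$, so $z^t<1/T$. At a point where $Z^t<-U$, either $y^*=0$ or $\ell^t>0$, and in both cases $z^t>0$.

Thus $Z^t$ rises by less than $1/T$ per step while above $U$, and it cannot fall while below $-U$. Since $Z^{t_0}=0$ and $|z^t|\lesssim1$,

$$\|Z^t\|_\infty\lesssim L+\Omega\qquad(t_0\le t\le T). \tag{21}$$

*Step 2: an energy estimate.* Using $y\log(y/\hat y)\ge y-\hat y$ and $y^*\le\hat y$, we find

$$V^t-\ell^tz^t=a\Big[y^*\log\frac{y^*}{\hat y}+y^t-y^*-y^t\log\frac{y^t}{\hat y}\Big]\le\frac aT. \tag{22}$$

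Let $t_0<k\le T$. Pair (19) with $z^t$ and sum over $t_0\le t<k$. The four resulting terms satisfy

$$\sum_t\langle\ell^{t_0},z^t\rangle=\langle\ell^{t_0},Z^k\rangle\lesssim L\Omega,$$

$$\sum_t\langle QZ^t,z^t\rangle=\tfrac12\langle Z^k,QZ^k\rangle-\tfrac12\sum_t\langle z^t,Qz^t\rangle\ge\tfrac12\|Z^k\|^2-Ct_0,$$

$$\sum_t\langle\Gamma^t,z^t\rangle=\sum_t\langle\Gamma^t,y^t\rangle\ge0,$$

$$\Big|\sum_t\sum_{r=t_0}^{t-1}\langle f^r,z^t\rangle\Big|=\Big|\sum_{r=t_0}^{k-1}\langle f^r,Z^k-Z^{r+1}\rangle\Big|\lesssim t_0(L+\Omega).$$

The second line uses (10) and (15), and the fourth uses (14) and (21). Combining them with (22),

$$\sum_{t=t_0}^{k-1}\int V^t+\tfrac12\|Z^k\|^2\lesssim L(L+\Omega).$$

Maximizing over $k$ gives $\Omega^2\lesssim L(L+\Omega)$, so $\Omega\lesssim L$. Taking $k=T$ then gives $\sum_{t=t_0}^{T-1}\int V^t\lesssim L^2$.

*Step 3: the objective.* By descent and (15), $(T-t)\Delta_T\lesssim\int V^t+\Delta_t$ for $t_0\le t<T$. Summing over $t$ gives $(T-t_0)^2\Delta_T\lesssim L^2$. This proves the first bound at all times.

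*Step 4: the multipliers.* Put $T_1=\lceil T/2\rceil$. The first bound, (10) and (11) give $\|m^t-m^*\|_\infty\lesssim L/T$ for $t\ge T_1$.

Where $y^*>0$, (20) and (21) give $|\ell^{T_1}|\lesssim L$. Hence $y^*\le e^Dy^{T_1}$ everywhere, for some $D\lesssim L$.

Let $\delta=C_2L/T$, with $C_2\lesssim1$ sufficiently large. If $\delta>1$, the second bound follows from Lemma 1(b). Otherwise $\log(2/\delta)\lesssim L$, and Lemma 2 applies on $[T_1,T]$ with $b=m^*(x)$. It gives $\|z^T\|_\infty\le2\delta$. ∎

Evaluating $J$ at the constant $1/(1+\kappa)$ shows that $|J(y^*)|\ge1/(2+2\kappa)$. Thus (4) follows from (6) and (18).

An iteration of linear SBM costs $O(MN)$ operations. For fixed $R$ and $\lambda$, relative accuracy $\varepsilon$ therefore costs $O(MN\varepsilon^{-1/2}\log(1/\varepsilon))$ operations.

The theorem also covers the Gaussian kernel $k$. Take $G_{ij}=d_id_j(k(x_i,x_j)+1)$, $G^-_{ij}=k(x_i,x_j)+1$ and $G^+=G+G^-$.

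## IV. WORST-CASE EXAMPLES

### A. The Logarithms Are Necessary

**Theorem 2:** Let $\beta=1$ and $u^0=\mathbf 1$, and let $B^\pm$ be the positive and negative parts of $B$. For every sufficiently large $t$, there are three labeled points on the real line, satisfying Assumption 1 with $\kappa=300$, for which

$$\|y^t-y^*\|_\infty\ge\frac{\log t}{40t},\qquad \Delta_t\ge\frac16\Big(\frac{\log t}{40t}\Big)^2.$$

*Proof:* Take the points $\frac12,\xi_2,-\xi_3$ with labels $+,+,-$. At $(\xi_2,\xi_3)=(\frac52,\frac{13}2)$,

$$Q=I+G=\frac14\begin{pmatrix}9&9&9\\9&33&61\\9&61&177\end{pmatrix},\qquad Q^{-1}\mathbf 1=(\tfrac49,0,0)'.$$

Assumption 1 holds with $\kappa=300$ near these parameters. The lower right $2\times2$ block of $Q^{-1}$ is

$$S=\begin{pmatrix}6&13\\13&42\end{pmatrix}^{-1}=\frac1{83}\begin{pmatrix}42&-13\\-13&6\end{pmatrix}.$$

Differentiating $Qy=\mathbf 1$ shows that the Jacobian of $(y_2,y_3)$ with respect to $(\xi_2,\xi_3)$ is $-\frac29S$. By the inverse function theorem, for small $\sigma>0$ there is a data set with
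$$y^*=(\tfrac49+O(\sigma),\ \sigma,\ \sigma)',\qquad g^*=0,$$
and it tends to the displayed one as $\sigma\to0$.

At $\sigma=0$ we have $G^-_{21}=\frac94$ and $G^-_{31}=\frac{17}4$, so $a_2=1+q$ and $a_3=1+\frac{17}9q$. The third entry of $Q^{-1}(0,a_2,a_3)'$ is

$$\frac{6a_3-13a_2}{83}=-\frac{7+5q/3}{83}<-\frac1{12}.$$

This inequality persists for small $\sigma$.

Since $\kappa$ is fixed, $t_0$ and $\log y^{t_0}$ are bounded uniformly in $\sigma$. Summing (14) therefore gives
$$QZ^t=a\log(1/y^t)+O(1),$$
uniformly in $\sigma$ and $t\ge t_0$.

Suppose $\|z^t\|_\infty\le\sigma/2$. Then $\log(1/y^t)=(0,1,1)'\log(1/\sigma)+O(1)$. Positivity of the iterates gives $Z_3^t\ge-t\sigma$, so

$$-t\sigma\le Z_3^t\le-\tfrac1{12}\log(1/\sigma)+O(1).$$

For $\sigma=(\log t)/(20t)$ and large $t$, this is false. That proves the first bound. The second follows from (10) and $\|z\|^2\ge\|z\|_\infty^2/3$. ∎

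The same proof applies to the entrywise splitting used in [3]. There $G^-=0$ and $a=1$, and the relevant entry is $-7/83<-1/12$. Repeating each point $k$ times, with $\beta=1/k$ and $u^0=\beta\mathbf 1$, gives the same normalized iteration on arbitrarily large training sets.

### B. The Start-Up Term Cannot Be Polynomial

**Theorem 3:** There is an absolute constant $c$ with the following property. For every large integer $H$, there are a linear SVM with $H+1$ points, a decomposition $B=B^+-B^-$, and a start satisfying Assumption 1 with $\kappa=H^c$, such that

$$\|y^t-y^*\|_\infty\ge H^{-c}\qquad\text{for all }t<2^{H-1}.$$

*Proof:* Let $E$ be the $(H+1)\times H$ difference matrix given by $(Ev)_i=v_{i+1}-v_i$ for $0\le i\le H$, where $v_0=v_{H+1}=0$. Then $\Theta=E'E$ is tridiagonal with entries $-1,2,-1$, and $\|\Theta^{-1}\|\le(H+1)^2$. Put
$$b=(-40H^2,8,\dots,8)',\qquad h=E\Theta^{-1}b,$$
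so that $E'h=b$. Let $W$ and $\Lambda$ be sufficiently large absolute powers of $H$, and set

$$B_0=\begin{pmatrix}1&0\\ \Lambda^{-1/2}h&\Lambda^{1/2}E\end{pmatrix},\qquad \bar B_0=\begin{pmatrix}1&0\\ \Lambda^{-1/2}\bar h&W\Lambda^{1/2}\bar E\end{pmatrix},$$

where $\bar h$ and $\bar E$ are the entrywise absolute values of $h$ and $E$.

First consider the problem with $\beta G=B_0'B_0$ and $\beta G^-=\bar B_0'\bar B_0$. Index its coordinates by $0,\dots,H$, and write $v_j=\Lambda y_j$ for $1\le j\le H$. Start from $y_0=\frac12$ and $v_j=W^{-2}$. Assumption 1 holds with $\kappa=H^{O(1)}$. With $|\cdot|$ denoting the Euclidean norm,

$$(H+1)J=y_0^2-y_0+\frac1\Lambda\Big[\tfrac12|Ev+hy_0|^2+\frac{|v|^2}{2\Lambda}-\mathbf 1'v\Big].$$

The bracket is at most $H^{O(1)}$ at the start. Writing $\mathbf 1'v=(E\Theta^{-1}\mathbf 1)'Ev$ and completing the square shows that it is always at least $-H^{O(1)}(1+y_0)$. These bounds do not depend on $W$ or $\Lambda$. For large $\Lambda$, descent therefore gives $\frac14\le y_0\le\frac34$ at every iterate and at the solution.

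For $j\ge1$,

$$g_j=y_j+(\Theta v)_j+b_jy_0-1,\qquad n_j=W^2(v_{j-1}+2v_j+v_{j+1})+W(\bar E'\bar h)_jy_0.$$

*The solution.* From $\|y^*\|^2\le\langle y^*,Qy^*\rangle=\int y^*\le\|y^*\|$ we get $\sum_jy_j^*\le H+1$. Also $\sum_jj(\Theta v)_j=(H+1)v_H$. The inequality $\sum_jjg_j^*\ge0$ then gives
$$(H+1)v_H^*\ge10H^2-5H^2-H(H+1).$$
Hence $v_H^*\ge2$.

*The iterates.* Let $j\ge2$. Then $g_j\ge1-v_{j-1}-v_{j+1}\ge-n_j/W^2$. Lemma 1(c) gives $e^{s_j}\ge1-W^{-2}$, so $s_j\ge-2W^{-2}$ at all times.

If $v_{j-1},v_j,v_{j+1}\le W^{-2}$, then $g_j\ge\frac12$ and $n_j\le WH^{O(1)}$, with an exponent independent of $W$. By (9), $g_j\le(1+n_j)(e^{2s_j}-1)$. For large $W$, this gives $s_j\ge2W^{-2}$.

Let $\tau_j\ge1$ be the first time that $\max_{i\ge j}v_i^t>W^{-2}$. For $i\ge j\ge2$, the quantity $\log v_i$ falls by at least $2W^{-2}$ in each of the first $\tau_{j-1}$ steps. It rises by at most that amount in each later step. Thus $\tau_j\ge2\tau_{j-1}$, and $\tau_H\ge2^{H-1}$. Consequently,
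$$y_H^*-y_H^t\ge1/\Lambda\qquad(t<2^{H-1}).$$

*The bias term.* Choose any labels $d_j$, and let $x_j$ be $d_j\beta^{-1/2}$ times column $j$ of $B_0$. Decompose the feature rows as $\beta^{-1/2}(\bar B_0\pm B_0)/2$, and the bias row into its positive and negative parts. The resulting SVM has
$$\beta G=B_0'B_0+\beta dd',\qquad \beta G^-=\bar B_0'\bar B_0+\beta\mathbf 1\mathbf 1'.$$
The minimizer and any finite number of normalized iterates depend continuously on these matrices. For small $\beta$, the lower bound therefore persists with $1/(2\Lambda)$ in place of $1/\Lambda$, and $\kappa$ remains polynomial in $H$. ∎

Taking $t=2^{H-2}$ shows that any valid replacement for $T_\kappa$ in (18) is at least $\exp(\kappa^{c'})$ along this family, for some absolute $c'>0$.

## V. CONCLUSION

For bounded data and fixed regularization, the number of iterations that SBM needs is bounded independently of the size and dimension of the training set. For every fixed $\kappa\ge300$, the worst-case objective error is $\Theta(\log^2t/t^2)$ and the worst-case multiplier error is $\Theta(\log t/t)$. No strict complementarity or margin condition is needed, and the same conclusions hold for the Sha–Saul–Lee update and for infinite populations.

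The exact size of the start-up term remains open. Our upper bound is doubly exponential in a power of $\kappa$, while our lower bound is singly exponential and uses the freedom to choose the decomposition of $B$.
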